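# Sparse Approximation of White Noise: Error Bounds from One Gaussian Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

A white Gaussian vector cannot be approximated well by a few elements of a frame unless the frame is very large. Fletcher, Rangan, Goyal and Ramchandran quantified this with a lower bound that depends only on the dimension, the sparsity and the frame size. They derived it by building a quantizer and comparing two rate–distortion estimates. This paper proves the bound, in a slightly stronger form, from the inequality $e^t\ge 1+t$ and the one-dimensional Gaussian integral. The proof takes a few lines and involves no limit or optimization.

The same calculation bounds the denoising error in terms of the entropy of the selected subspace. A separate argument with random frames shows that the constant in the approximation bound is asymptotically best possible.

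**Keywords:** denoising, exponential moments, frames, Gaussian signals, maximal inequalities, sparse approximation

## 1 Introduction

### 1.1 Approximating Noise with a Frame

Let $\Phi=\{\varphi_i\}_{i=1}^M$ be a family of vectors in $\mathbb R^N$, and call a vector *$K$-sparse* if it is a linear combination of $K$ of them. The $K$-sparse vectors form a union of $J=\binom MK$ subspaces. Given $d\sim\mathcal N(0,\sigma^2I_N)$, how small can $\mathbf E\|d-\hat d\|^2$ be when $\hat d$ must be $K$-sparse?

With a single $K$-dimensional subspace the answer is $(N-K)\sigma^2$. With several, the subspace may be chosen after seeing $d$, and the residual is no longer Gaussian. The main theorem of Fletcher, Rangan, Goyal and Ramchandran [4, Theorem 1] states that, for every $\Phi$,

$$
\frac1N\mathbf E\|d-\hat d\|^2\ \ge\ \sigma^2J^{-2/(N-K)}\left(\Big(\frac KN\Big)^{K/(N-K)}-\Big(\frac KN\Big)^{N/(N-K)}\right).\tag{1}
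$$

Our purpose is to give a short, elementary proof of (1).

### 1.2 Connection to Denoising

Suppose that a $K$-sparse signal $x$ is observed as $y=x+d$ and estimated by the $K$-sparse vector $\hat x$ nearest to $y$. The estimate suffers to the extent that the frame fits the noise. When $\hat x$ is unbiased, the noise energy splits exactly into $\mathbf E\|y-\hat x\|^2$ and $\mathbf E\|x-\hat x\|^2$. A lower bound on the residual is then an upper bound on the mean-squared error (MSE).

### 1.3 Related Work

The proof in [4] is a source coding argument. It quantizes the best approximation with $n$ bits inside the selected subspace and splits the total distortion into two orthogonal parts. The converse of the rate–distortion theorem bounds the total from below. The achievability part, together with the fact that Gaussian sources are the hardest to compress, bounds the quantization error from above. Finally $n$ is tuned. The achievability step [4, (21)] has to be understood through coding over long blocks, since a quantizer of fixed dimension does not generally attain the distortion–rate function. The journal version of that paper is [5].

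Jeong and Kim [6] prove an asymptotic version for spherical sources. They also quantize, treating bounded $K$ with scalar quantizers and unbounded $K$ with Wyner's covering lemma. Akçakaya and Tarokh [1] obtain a related bound over $\mathbb C$ by estimating the areas of generalized spherical caps and integrating a union bound. Mulayoff and Michaeli [8] bound the probability of a good approximation, using a union bound and the beta tail estimate of Dasgupta and Gupta [3].

The ingredients used here are classical. Bounding the exponential of a maximum by a sum of exponentials is the usual way to prove maximal inequalities [2]. Replacing $\log J$ by the entropy of the selection follows Russo and Zou [9] and Jiao, Han and Weissman (see [7]). The closest calculation is that of Dasgupta and Gupta [3], who exponentiate a weighted difference of total and projected energy to obtain their tail estimate. None of these results is assumed below.

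The step that shortens the proof is to *divide the total energy and the optimal residual by their own means*. Their difference then has mean zero, and its exponential moment gives an inequality for the unknown mean residual directly. No quantizer is built, and no tail probability is estimated or integrated.

### 1.4 Preview of Results

Theorem 1 contains (1) for all $N$, $M$ and $K$. Its complete proof is Appendix A, which uses only the notation and the integral in Section 2.

The other two results are supplements. Theorem 2 carries the calculation over to denoising. It gives the MSE bound of [4, Theorem 2] with a factor $\kappa$ that is dropped there under a small-$K/N$ approximation. Theorem 3 shows that this factor cannot be omitted from an exact statement. The approximate formula in [4] for the probability of selecting the correct subspace is a separate matter and is not treated.

## 2 Preliminary Computations

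Throughout, $1\le K<N$, $M\ge K$ and $\sigma>0$. Write

$$
J=\binom MK,\qquad \alpha=\frac KN,\qquad r=\frac{N-K}2,\qquad \kappa=\alpha^{K/(N-K)}.
$$

Thus $2r/N=1-\alpha$ and $\kappa^r=\alpha^{K/2}$, and the right side of (1) is $\sigma^2J^{-1/r}\kappa(1-\alpha)$.

Number the $K$-element subfamilies of $\Phi$ from $1$ to $J$, and let $V_j$ be a $K$-dimensional subspace containing the $j$th. Every $K$-sparse vector lies in some $V_j$. No independence or spanning assumption on $\Phi$ is needed.

For $g\sim\mathcal N(0,1)$ and $s>0$,

$$
\mathbf E\,e^{(1-s)g^2/2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-su^2/2}\,du=s^{-1/2}.\tag{2}
$$

## 3 Exponential Moment Analysis

### 3.1 Approximation of a Gaussian Source

**Theorem 1** *Let $d\sim\mathcal N(0,\sigma^2I_N)$, and let $\hat d$ be any $K$-sparse random vector, depending on $d$ in any way. Then*

$$
\frac1N\mathbf E\|d-\hat d\|^2\ \ge\ \sigma^2\,\frac{1-\alpha}{\kappa^{-1}J^{1/r}-\alpha}\ >\ \sigma^2J^{-1/r}\kappa(1-\alpha).\tag{3}
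$$

*In particular, (1) holds.*

The proof is in Appendix A.

Since $\kappa=\alpha^{\alpha/(1-\alpha)}\to1$ as $\alpha\to0$, the last expression in (3) is

$$
(1-o(1))\,\sigma^2J^{-1/r}(1-K/N)
$$

uniformly in $M$. This is the simplified form for small $K/N$ in [4, (7)].

No novelty is claimed for the middle expression in (3). Its complex analogue appears as a large-$N$ limit in [1, Corollary 3.6]. We also recall, without having rechecked the text, that [5] gives a refinement of this kind and an extension to nonzero means.

### 3.2 Consequence for the MSE

Fix $x\in\mathbb R^N$ and let $y=x+d$. Let $T$ be the index of the subfamily whose span is nearest to $y$, with ties going to the smallest index. Let $\hat x$ be the orthogonal projection of $y$ onto that span. Write $H(T)$ for the entropy of $T$ in bits, and put $e(x)=\frac1N\mathbf E\|x-\hat x\|^2$.

**Theorem 2** *Let*

$$
L=\frac{1-\alpha}{\kappa^{-1}2^{H(T)/r}-\alpha}.
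$$

*For every $x$,*

$$
\frac1N\mathbf E\|y-\hat x\|^2\ge\sigma^2L
\qquad\text{and}\qquad
e(x)\le\sigma^2(1-L)+\frac2N\langle x,\,x-\mathbf E\hat x\rangle .\tag{4}
$$

*In particular, if $\mathbf E\hat x=x$, then*

$$
e(x)\le\sigma^2\Big(1-\kappa\,2^{-H(T)/r}(1-K/N)\Big).\tag{5}
$$

The proof is in Appendix B.

The bound printed in [4, Theorem 2] is (5) with $\kappa$ replaced by $1$. Its derivation there is an approximation for large $N$ and small $K/N$. The next section shows that, read as an exact inequality, it can fail.

## 4 Large Random Frames

### 4.1 Sharpness of the Constant

Let $\Delta(\Phi)$ be the minimum of $\mathbf E\|d-\hat d\|^2/(N\sigma^2)$ over $K$-sparse $\hat d$. By Theorem 1, $J^{1/r}\Delta(\Phi)>\kappa(1-\alpha)$ for every $\Phi$. Let $\beta$ denote the beta function.

**Theorem 3** *Fix $N$ and $K$ with $N-K\ge3$, and let $\varphi_1,\dots,\varphi_M$ be independent and uniform on the unit sphere. Then*

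$$
\limsup_{M\to\infty}\ J^{1/r}\,\mathbf E\Delta(\Phi)\ \le\ \frac r{r-1}\big(r\beta(r,K/2)\big)^{1/r}.\tag{6}
$$

The proof is in Appendix C.

If $N\to\infty$ with $K/N=\alpha$ fixed, Stirling's formula gives

$$
\frac1r\ln\beta(r,K/2)\ \to\ \ln(1-\alpha)+\frac{\alpha}{1-\alpha}\ln\alpha .
$$

The right side of (6) therefore tends to $\kappa(1-\alpha)$. Hence the coefficient of $\sigma^2J^{-1/r}$ in (1) cannot be replaced by any larger function of $K/N$. For earlier achievability results in other forms, see [6, 8].

### 4.2 A Numerical Example

Take $N=32$ and $K=24$. Then $r=4$ and $r\beta(r,K/2)=1/1365<6^{-4}$, so the right side of (6) is less than $2/9$. Since $2/9<1/4=1-\alpha$, for large $M$ some frame has $\Delta(\Phi)<J^{-1/r}(1-\alpha)$.

Use this frame with $x=0$. The estimate $\hat x$ is an odd function of $d$, so it is unbiased. By Pythagoras and $H(T)\le\log_2J$,

$$
e(0)=\sigma^2\big(1-\Delta(\Phi)\big)>\sigma^2\big(1-2^{-H(T)/r}(1-\alpha)\big).
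$$

Thus (5) is false without $\kappa$. By Section 4.1, such examples exist at every fixed ratio $K/N$ once $N$ and then $M$ are large enough.

## A Proof of Theorem 1

By scaling, take $\sigma=1$. Let $R_j=\operatorname{dist}(d,V_j)^2$ and $D=\mathbf E\min_jR_j$. Then $\mathbf E\|d-\hat d\|^2\ge D$, and $0<D\le N$ because $0<R_j\le\|d\|^2$ almost surely. Define

$$
Z_j=r\left(\frac{\|d\|^2}N-\frac{R_j}D\right),\qquad\text{so that}\qquad \mathbf E\max_jZ_j=0 .
$$

In an orthonormal basis whose first $K$ vectors span $V_j$, the coordinates $g_i$ of $d$ are independent standard Gaussians, and

$$
2Z_j=(1-\alpha)\sum_{i\le K}g_i^2+\Big(1-\alpha-\frac{2r}D\Big)\sum_{i>K}g_i^2 .
$$

Using $e^t\ge1+t$, and then (2) in each coordinate,

$$
1\ \le\ \mathbf E\,e^{\max_jZ_j}\ \le\ \sum_{j=1}^J\mathbf E\,e^{Z_j}\ =\ J\,\alpha^{-K/2}\Big(\alpha+\frac{2r}D\Big)^{-r}.
$$

Taking $r$th roots gives $\alpha+(1-\alpha)N/D\le\kappa^{-1}J^{1/r}$. Solving for $D/N$ gives (3). ∎

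## B Proof of Theorem 2

Scale $x$ and $d$ so that $\sigma=1$. Now let $R_j=\operatorname{dist}(y,V_j)^2$ and $D=\mathbf ER_T$, so that $0<D\le\mathbf E\|y-\hat x\|^2<\infty$. Define $Z_j=r(\|d\|^2/N-R_j/D)$ as before. Then $\mathbf EZ_T=0$.

In the basis of Appendix A, $R_j=\sum_{i>K}(g_i+x_i)^2$, where the $x_i$ are the coordinates of $x$. Put $t=2r/D$. Completing the square gives

$$
\mathbf E\exp\Big(\frac{1-\alpha}2g_i^2-\frac t2(g_i+x_i)^2\Big)
=(\alpha+t)^{-1/2}\exp\Big(-\frac{\alpha t\,x_i^2}{2(\alpha+t)}\Big)\le(\alpha+t)^{-1/2}.
$$

Hence $\mathbf Ee^{Z_j}\le\alpha^{-K/2}(\alpha+t)^{-r}$. With $p_j=\Pr(T=j)$, Jensen's inequality yields

$$
2^{-H(T)}=e^{\mathbf E[\ln p_T+Z_T]}\le\mathbf E\big[p_Te^{Z_T}\big]\le\sum_jp_j\,\mathbf Ee^{Z_j}\le\alpha^{-K/2}(\alpha+t)^{-r}.
$$

This rearranges to $D/N\ge L$, which proves the first inequality in (4).

The residual $w=y-\hat x$ is orthogonal to $\hat x$, and $d=w+(\hat x-x)$. Therefore

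$$
\|\hat x-x\|^2=\|d\|^2-\|w\|^2+2\langle x,w\rangle .
$$

Taking expectations, with $\mathbf Ew=x-\mathbf E\hat x$, gives the second inequality in (4). Finally, (5) follows from $L\ge\kappa\,2^{-H(T)/r}(1-\alpha)$. ∎

## C Proof of Theorem 3

The argument is a standard truncated second moment computation. A related use of second moments, for sparse regression codes, appears in [10]. Constants may depend on $N$ and $K$.

Fix a unit vector $z$. For an index set $S$, let $\rho_S$ be the squared distance from $z$ to the span of $\{\varphi_i:i\in S\}$. Let $\rho^*_m$ be the minimum of $\rho_S$ over $K$-subsets of $\{1,\dots,m\}$, with $\rho_m^*=1$ if $m<K$. By rotation invariance and homogeneity, $\mathbf E\Delta(\Phi)=\mathbf E\rho_M^*$. Put

$$
b=r\beta(r,K/2),\qquad Y_M=(J/b)^{1/r}\rho_M^* .
$$

We must show that $\limsup_M\mathbf EY_M\le r/(r-1)$.

*Distributions.* If $|U|=k$ with $1\le k\le K$, rotation invariance shows that $\rho_U$ is distributed as $\sum_{i>k}g_i^2/\sum_{i\le N}g_i^2$. This is the $\mathrm{Beta}((N-k)/2,k/2)$ law. In particular, for $|S|=K$,

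$$
\Pr(\rho_S\le\epsilon)=(1+o(1))\,\epsilon^r/b\qquad(\epsilon\to0).\tag{7}
$$

Now let $U$ be a nonempty proper subset of $S$, of size $k$. Then $\mathbf E\rho_U^{-r}<\infty$, since $(N-k)/2>r$. Condition on the vectors indexed by $U$ and project onto their orthogonal complement. The remaining $K-k$ vectors span a uniformly random subspace there, so $\rho_S/\rho_U$ is conditionally $\mathrm{Beta}(r,(K-k)/2)$. Hence, for a constant $C$ and all $\epsilon>0$,

$$
\Pr\big(\rho_S\le\epsilon\mid\varphi_i,\ i\in U\big)\le C(\epsilon/\rho_U)^r.\tag{8}
$$

*Second moment.* Fix $u>0$, and set $\epsilon=u(b/J)^{1/r}$ and $\eta=M^{-1/(4r)}$. Call a $K$-set $S$ *good* if $\rho_S\le\epsilon$ and $\rho_U\ge\eta$ for every nonempty $U\subsetneq S$. Let $W$ count the good sets. By (8), for each such $U$,

$$
\Pr(\rho_S\le\epsilon,\ \rho_U<\eta)\le C\epsilon^r\,\mathbf E\big[\rho_U^{-r}\mathbf 1_{\{\rho_U<\eta\}}\big]=o(\epsilon^r).
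$$

Together with (7), this gives $\mathbf EW\to u^r$.

For disjoint sets, the events of being good are independent. For distinct $S,S'$ with $U=S\cap S'$ nonempty, they are conditionally independent given the vectors indexed by $U$, and both require $\rho_U\ge\eta$. By (8), both occur with probability at most

$$
C^2(\epsilon/\eta)^{2r}=O(M^{1/2}/J^2).
$$

There are at most $K^2J^2/M$ such ordered pairs, so $\operatorname{Var}W\le\mathbf EW+o(1)$. Since $Y_M>u$ implies $W=0$, Chebyshev's inequality gives

$$
\limsup_{M\to\infty}\Pr(Y_M>u)\le\min(1,u^{-r}).\tag{9}
$$

*Integration.* Take $u=2$ in (9). Since $2^{-r}<1/2$ and $\binom mK\ge(m/K)^K$, there is $A\ge1$ such that

$$
\Pr(\rho_m^*>Am^{-K/r})\le1/2
$$

for all large $m$. Because $\rho_m^*\le1$, enlarging $A$ makes this true for all $m\ge1$.

Given $0<\epsilon\le1$, take $m=\lceil(A/\epsilon)^{r/K}\rceil\le2(A/\epsilon)^{r/K}$. The frame contains $\lfloor M/m\rfloor$ independent groups of $m$ vectors, so

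$$
\Pr(\rho_M^*>\epsilon)\le2^{-\lfloor M/m\rfloor}\le2\cdot2^{-M(\epsilon/A)^{r/K}/2}.
$$

For $\epsilon>1$ the probability is zero. As $J\le M^K$, it follows that $\Pr(Y_M>u)\le2\exp(-cu^{r/K})$ for all $u>0$, with $c>0$ independent of $M$. This bound is integrable in $u$, so the reverse Fatou lemma and (9) give

$$
\limsup_{M\to\infty}\mathbf EY_M\le\int_0^\infty\min(1,u^{-r})\,du=\frac r{r-1}.\qquad∎
$$

## References

[1] M. Akçakaya and V. Tarokh. Performance bounds on sparse representations using redundant frames. arXiv:cs/0703045, 2007. See also: A frame construction and a universal distortion bound for sparse representations. *IEEE Trans. Signal Proc.*, 56(6):2443–2450, 2008.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford Univ. Press, 2013.

[3] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

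[4] A. K. Fletcher, S. Rangan, V. K. Goyal, and K. Ramchandran. Denoising by sparse approximation: Error bounds based on rate–distortion theory. Memorandum UCB/ERL M05/5, Univ. of California, Berkeley, September 2004.

[5] A. K. Fletcher, S. Rangan, V. K. Goyal, and K. Ramchandran. Denoising by sparse approximation: Error bounds based on rate–distortion theory. *EURASIP J. Appl. Signal Proc.*, Article 26318, 2006.

[6] H. Jeong and Y.-H. Kim. Sparse linear representation. arXiv:0905.1990, 2009.

[7] J. Jiao, Y. Han, and T. Weissman. Generalizations of maximal inequalities to arbitrary selection rules. arXiv:1708.09041, 2017.

[8] R. Mulayoff and T. Michaeli. On the minimal overcompleteness allowing universal sparse representation. arXiv:1804.04897, 2018.

[9] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

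[10] R. Venkataramanan, A. Joseph, and S. Tatikonda. Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Trans. Inform. Th.*, 60(6):3254–3264, 2014.
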